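# A Local-Search $(\frac{33}{28}+\varepsilon)$-Approximation Algorithm for Graph Problems with Downwards Monotone 0-1 Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis and Williamson [6], building on work of Couëtoux [4], give a $\frac32$-approximation algorithm for finding a cheapest edge set that crosses every cut demanded by a downwards monotone 0-1 function. One such problem asks for a cheapest spanning forest whose trees all have at least $k$ vertices. For every fixed $\varepsilon>0$, we give a deterministic $(\frac{33}{28}+\varepsilon)$-approximation algorithm for the whole class, with nonnegative edge costs and oracle access to the function. Here $\frac{33}{28}<1.179$. For unit costs we obtain $\frac76+\varepsilon$, and the constant $\frac76$ is tight for our algorithm.

## 1 Introduction

In the *constrained forest problem* we are given an undirected graph $G=(V,E)$, rational edge costs $c(e)\ge0$, and an integer $k$. We must buy a cheapest set of edges that puts every vertex in a component of size at least $k$. The problem is NP-hard for each constant $k\ge3$ (Imielińska, Kalantari, and Khachiyan [10]; Bazgan, Couëtoux, and Tuza [2]), and is in fact APX-hard [2]. Imielińska et al. obtain a 2-approximation by scanning the edges in order of cost and keeping those that join two components, at least one of which is too small.

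Goemans and Williamson [8] extend this guarantee to a class of problems. A function $h:2^V\to\{0,1\}$ is *downwards monotone* if $h(S)=1$ implies $h(T)=1$ for every nonempty $T\subseteq S$. An edge set $F$ is *feasible* if $|F\cap\delta(S)|\ge h(S)$ for every nonempty proper subset $S$ of $V$, where $\delta(S)$ is the set of edges leaving $S$. The constrained forest problem is the case in which $h(S)=1$ exactly when $|S|<k$. The class also models several location problems.

Couëtoux [4] lowers the factor for the constrained forest problem to $\frac32$ by favoring edges that turn two small components into a large one. Davis and Williamson [6] prove the factor $\frac32$ for every downwards monotone 0-1 function; see also the joint journal version [5]. Ranjbarzadeh, Williamson, and Yaghoubizade [11] have recently simplified the analysis. To our knowledge, no smaller worst-case factor has been published for the class.

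In this paper we obtain the factor $\frac{33}{28}+\varepsilon$ for the same class, for every fixed $\varepsilon>0$. The algorithm is deterministic and needs only an oracle that evaluates $h$. Its running time is polynomial, although the exponent grows very quickly with $1/\varepsilon$. When all costs equal 1, a different setting of one parameter gives $\frac76+\varepsilon$. We also exhibit runs with ratio $\frac76$, so our general bound is within $\frac1{84}+\varepsilon$ of the truth for this algorithm.

We first reduce the problem to hitting a weighted laminar family with objects of constant size, which we call *cores*. We then run a local search in which cores are overpriced, followed by a second search that overprices them less. The main difficulty is that two cores may compete for only part of a chain in the laminar family. We handle this by dividing the family among the cores in a way that ties the damage done by each conflict to the price of the cores involved.

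Several ingredients come from earlier work. The last step of the algorithm is the greedy procedure of [8, 10], and our weights $y(S)$ and the orientation argument in Lemma 3 follow [6]. Buying small structures to improve on a greedy solution goes back to Zelikovsky [13]. Ahmadi et al. [1] use local search to reduce the total dual growth for Steiner forest. For set packing, exchanges of bounded size are analyzed by Hurkens and Schrijver [9], and a modified objective by Berman [3].

The closest technical precedent is the two-phase algorithm of Wang, Yu, and Yu [12] for weighted 3-set packing. They use computation trees to turn local optimality into a system of transfers and residuals. Our Lemma 6 is their construction, extended to conflicts that can be paid off at a bounded price. We include its proof.

Section 2 describes the algorithm, Section 3 analyzes it, and Section 4 lists some open questions.

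## 2 The algorithm

Let $n=|V|$. The value $h(V)$ appears in no constraint, so we set $h(V)=0$. Call a set $S$ *active* if $h(S)=1$, and *inactive* otherwise. Supersets of nonempty inactive sets are inactive. Hence $F$ is feasible exactly when every component of $(V,F)$ is inactive. We assume that $E$ is feasible, and write $\mathrm{OPT}$ for the optimal cost.

For a *time* $t\ge0$, let $E_t$ be the set of edges of cost at most $t$, and let $G_t=(V,E_t)$. An active component of $G_t$ is a *cluster of time $t$*. The clusters of all times form a laminar family $\mathcal L$. A cluster $S$ is a component of $G_t$ for $t$ in a bounded interval $[\mathrm{start}(S),\mathrm{end}(S))$, whose length we denote by $y(S)$. For $Z\subseteq\mathcal L$, let $Z_t$ be the set of its clusters of time $t$. Then
$$y(Z):=\sum_{S\in Z}y(S)=\int_0^\infty|Z_t|\,dt.$$
Put $D=y(\mathcal L)$.

The algorithm has an integer accuracy parameter $q\ge1$ and a parameter $M\in\{\frac{23}5,5\}$. Let $J$ be the least integer with $\sum_{j=1}^J1/j\ge q$, and set
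$$L=M+1,\qquad \Delta=2J,\qquad N=\Delta^{2q+2},\qquad \rho=\frac{D}{qn}.$$

Consider a pair $K=(H,\tau)$, where $H\subseteq E$, $1\le|H|\le J$, and $\tau$ is zero or an edge cost. Let $W_K$ be the set of endpoints of $H$. We call $K$ a *core* if $W_K$ lies in a single component of $(V,H\cup E_\tau)$ and that component is inactive. Informally, $H$ lists the expensive edges of a tree, and $\tau$ bounds the cost of each remaining edge. The *price* of the core is
$$c(K)=c(H)+|W_K|\,\tau.$$
The core *hits* a cluster $S$ if $S\cap W_K\ne\emptyset$. For a set $X$ of cores, let $c(X)$ be their total price and $U(X)$ the family of clusters they hit.

> **Procedure** Search$(\Omega,\mu)$, for $\Omega\subseteq\mathcal L$
>
> 1. Define $\Phi(X)=\mu\,y(U(X)\cap\Omega)-(\mu+1)\,c(X)$, and set $X\leftarrow\emptyset$.
> 2. While one of the following moves exists, perform one:
>    - delete a core from $X$ without decreasing $\Phi$;
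>    - delete at most $N$ cores and add at most $N$ cores, increasing $\Phi$ by more than $\rho$.
> 3. Return $X$.
>
> **Main algorithm**
>
> 1. $X_1\leftarrow$ Search$(\mathcal L,M)$.
> 2. $X_2\leftarrow$ Search$(\mathcal L\setminus U(X_1),L)$.
> 3. Let $F$ be the union of the edge sets of the cores in $X_1\cup X_2$.
> 4. Scan $E$ in order of nondecreasing cost. Add an edge to $F$ if it joins two components of $(V,F)$, at least one of which is active.
> 5. Return $F$.
>
> **Algorithm 1:** The local-search algorithm.

For fixed $q$ there are polynomially many cores, and each candidate is tested with one oracle call. All moves can therefore be enumerated in polynomial time. Since $0\le\Phi\le\mu D$ throughout, a search makes at most $\mu qn$ moves of the second kind, and at most $N$ times as many of the first kind. Thus Algorithm 1 runs in polynomial time.

## 3 Analysis of the algorithm

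### 3.1 Some preliminaries

We begin by relating the price of a core to the clusters it hits. Say that $K$ *supports* a list of nonnegative numbers $t_1,\dots,t_d$ if, for every $t$, it hits at least $|\{i:t_i>t\}|$ clusters of time $t$.

**Lemma 1.** *Let $K$ be a core and $Z$ a family of clusters hit by $K$.*

*(a) Let $v\in W_K$ and $\theta\ge0$. If for every $t\ge\theta$ no cluster of $Z_t$ contains $v$, then $y(Z)-c(K)\le\theta$.*

*(b) If $K$ supports $t_1\ge\dots\ge t_d$, then $c(K)\ge t_1+\sum_{i\ge3}t_i$.*

*(c) We have $y(Z)\le2c(K)$. If $K$ supports $t_1\ge t_2\ge t_3$, then $y(Z)\le2c(K)-t_3$.*

*Proof.* Write $K=(H,\tau)$. Let $m(t)$ be the number of edges of $H$ that cost more than $t$, plus $|W_K|$ if $t<\tau$. Then $c(K)=\int_0^\infty m(t)\,dt$.

The set $W_K$ meets at most $m(t)+1$ components of $G_t$, active or not. This is clear for $t<\tau$. For $t\ge\tau$, these components are connected to each other by the edges of $H\setminus E_t$. Moreover, if $m(t)=0$, then $W_K$ lies in an inactive component of $G_t$, so $K$ hits no cluster of time $t$.

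For (a), we have $|Z_t|\le m(t)+1$ for all $t$, and $|Z_t|\le m(t)$ for $t\ge\theta$. For (b), if exactly $j\ge1$ of the $t_i$ exceed $t$, then $m(t)\ge\max\{1,j-1\}$. For (c), we have $|Z_t|\le2m(t)$ for all $t$. For $t<t_3$ we have $m(t)\ge2$, and so $|Z_t|\le2m(t)-1$. Each statement follows by integration. $\square$

Define the *value* of a set of cores by
$$\mathrm{val}(X)=c(X)+D-y(U(X)).$$
The next two lemmas show that it suffices to find a set of small value.

**Lemma 2.** *Steps 3 and 4, applied to a set $X$ of cores, produce a feasible solution of cost at most $\mathrm{val}(X)$.*

*Proof.* Let $F_0$ be the set from Step 3, and let $C$ be an active component just after all of $E_t$ has been scanned. No edge of $E_t$ leaves $C$: when such an edge was scanned, its endpoint in $C$ lay in an active component, so the edge would have been added. Hence $C$ is a component of $(V,F_0\cup E_t)$. Taking $t$ large proves feasibility.

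The set $C$ cannot meet $W_K$ for a core $K=(H,\tau)\in X$ with $\tau\le t$, since it would then contain an inactive set. If it meets no $W_K$, it is a cluster of time $t$ outside $U(X)$. So the number of active components is at most
$$|(\mathcal L\setminus U(X))_t|+\sum_{K=(H,\tau)\in X:\ \tau>t}|W_K|.$$
Every later addition lowers the number of active components. The expression therefore bounds the number of edges of cost more than $t$ added in Step 4. Integrating over $t$ and adding $c(F_0)$ gives the lemma. $\square$

**Lemma 3.** *There is a set $X^*$ of at most $n$ cores with $\mathrm{val}(X^*)\le(1+2/q)\,\mathrm{OPT}$. Moreover, $D\le2\,\mathrm{val}(X^*)$.*

*Proof.* Let $F^*$ be an optimal forest, and let $T$ be one of its trees with at least one edge. List the edge costs of $T$ as $c_1\ge c_2\ge\cdots$, padded with zeros. Some $j$ with $1\le j\le J$ satisfies $jc_{j+1}\le c(T)/q$, since otherwise $\sum_{j=1}^Jc_{j+1}>c(T)$. Take the least such $j$, which is at most the number of edges of $T$.

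Let $H_T$ consist of the first $j$ edges. Then $K_T=(H_T,c_{j+1})$ is a core of price at most $c(H_T)+2c(T)/q$. Let $X^*$ consist of these cores, and orient each $T$ towards a root in $W_{K_T}$.

Consider a cluster $S$ of time $t$ that $X^*$ does not hit. It contains no root. It also contains no isolated vertex of $F^*$, because such a vertex forms an inactive set. So some arc leaves $S$. This arc costs more than $t$, and it lies in no $H_T$ because its tail is in $S$. Different clusters of time $t$ give different arcs. Integrating, we obtain
$$D-y(U(X^*))\le c(F^*)-\sum_Tc(H_T),$$
which proves the first claim. The second holds because $y(U(X^*))\le2c(X^*)$ by Lemma 1(c). $\square$

### 3.2 Consequences of local optimality

In this subsection, $X$ is the output of either call Search$(\Omega,\mu)$, and $Y$ is any set of at most $n$ cores. A core that belongs to both is treated as two copies. We write $A$ for members of $X$ and $O$ for members of $Y$. In both calls, every cluster contained in a member of $\Omega$ is itself in $\Omega$.

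Call a cluster of $\Omega$ *shared* if both $X$ and $Y$ hit it. A *seed* is an inclusion-minimal shared cluster, so the seeds are pairwise disjoint. For each seed $B$, choose cores $A$ and $O$ that hit it, and give it the *label* $(A,O)$. Also choose vertices $u_B\in B\cap W_A$ and $v_B\in B\cap W_O$.

Fix linear orders on $X$ and $Y$. Compare labels first by their member of $Y$, and then by their member of $X$. Give each shared cluster the largest label of a seed contained in it. Labels are then nondecreasing along increasing chains of shared clusters.

We assign *owners* to the clusters of $\Omega$ as follows.

- A shared cluster with label $(A,O)$ is owned by both $A$ and $O$.
- If a seed $B$ has label $(A,O)$, then $A$ owns each cluster $S$ with $u_B\in S\subsetneq B$.
- Any other cluster hit by $X$ or $Y$ is owned by one arbitrarily chosen core that hits it.

Let $Z(K)$ be the family owned by $K$, and define
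$$a(K)=y(Z(K)),\qquad g(K)=a(K)-c(K),\qquad \psi(K)=\mu\,g(K)-c(K).$$
We call $g(K)$ the *gain* of $K$. The families $Z(A)$ partition $U(X)\cap\Omega$, and the families $Z(O)$ partition $U(Y)\cap\Omega$. Hence $\Phi(X)=\sum_A\psi(A)$ and $\Phi(Y)=\sum_O\psi(O)$. Deleting $A$ lowers $\Phi(X)$ by at most $\psi(A)$, so $\psi(A)>0$ because the search has stopped.

A *conflict* is a pair $f=(A,O)$ that occurs as a label. We write $f\ni K$ if $K$ is one of its two members. The *height* $\ell_f$ is the largest value of $\mathrm{end}(S)$ over the clusters $S$ labeled $f$. Fix a cluster attaining this value, and a seed $B_f$ inside it labeled $f$. Write $u_f,v_f$ for the chosen vertices of $B_f$. Since seeds are disjoint, there are at most $n$ conflicts, and each core is in at most $\Delta$ of them.

Let $C_f(t)$ be the component of $G_t$ containing $u_f$. It passes through three stages:

- For $t<\mathrm{start}(B_f)$, it is an unshared cluster inside $B_f$, owned by $A$.
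- For $\mathrm{start}(B_f)\le t<\ell_f$, it has label $f$.
- For $t\ge\ell_f$, it has a larger label or is not in $\Omega$.

**Lemma 4.**

*(a) Each $A\in X$ satisfies $\sum_{f\ni A}\ell_f\le a(A)$.*

*(b) Each $A\in X$ supports the numbers $\max\{\ell_f,g(O)\}$, where $f=(A,O)$ ranges over its conflicts. In particular, $c(A)\ge g(O)$ for every conflict $(A,O)$.*

*(c) Each $O\in Y$ supports the heights of its conflicts. If it has a conflict, the largest of these heights is at least $g(O)$.*

*Proof.* For $f=(A,O)$, let $\hat\ell_f$ be the first time $t\ge\ell_f$ at which $O$ does not own $C_f(t)$. Labels are nondecreasing and are compared first in $Y$, so $O$ owns $C_f(t)$ at no later time either. At all these times $v_f\in C_f(t)$, so Lemma 1(a) gives
$$g(O)\le\hat\ell_f.\tag{1}$$

For $t<\hat\ell_f$, the set $C_f(t)$ is either an unshared cluster inside $B_f$ or a shared cluster owned by $O$. Two conflicts $f\ne f'$ of $A$ have disjoint seeds and different members of $Y$. Therefore $C_f(t)\ne C_{f'}(t)$ for $t<\min\{\hat\ell_f,\hat\ell_{f'}\}$. Thus $A$ supports the numbers $\hat\ell_f$, and (b) follows from (1) and Lemma 1(b). Since $A$ owns $C_f(t)$ for all $t<\ell_f$, we also obtain (a).

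For $t<\ell_f$, the component of $G_t$ containing $v_f$ is an unshared cluster inside $B_f$ or has label $f$. These clusters are distinct for distinct $f$, so $O$ supports its heights. If $f$ is a highest conflict of $O$, then $\hat\ell_f=\ell_f$, since otherwise the label of $C_f(\ell_f)$ would be a higher conflict of $O$. Now (1) completes the proof of (c). $\square$

Define the *cap* of a conflict $f=(A,O)$ by
$$\kappa_f=(\mu\ell_f-c(A))^+,$$
where $x^+=\max\{x,0\}$. The cap bounds the loss from deleting $A$ to make room for $O$, because $O$ continues to hit the clusters above the conflict.

**Lemma 5.** *If $I\subseteq Y$, $R\subseteq X$, and $|I|+|R|\le\Delta^{2q+1}$, then*
$$\sum_{O\in I}\psi(O)\le\rho+\sum_{A\in R}\psi(A)+\sum_{f=(A,O):\ O\in I,\ A\notin R}\kappa_f.$$

*Proof.* Let $R'$ be the set of cores in $X\setminus R$ that have a conflict with a member of $I$. Delete $R\cup R'$ from $X$ and add $I$. This exchange has the permitted size, so it increases $\Phi$ by at most $\rho$.

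For $A\in R'$, take the conflict $f=(A,O)$ whose member $O\in I$ is largest. Let $Z'(A)$ consist of the clusters $C_f(t)$, $t\ge\ell_f$, that $A$ owns. Each of them is hit by $O$. Each has a label $(A,O')$ with $O'>O$, and so $O'\notin I$.

It follows that the families $Z(A)$ for $A\notin R\cup R'$, the families $Z(O)$ for $O\in I$, and the families $Z'(A)$ for $A\in R'$ are pairwise disjoint. All their clusters are hit after the exchange. Hence $\Phi$ increases by at least
$$\sum_{O\in I}\psi(O)-\sum_{A\in R}\psi(A)-\sum_{A\in R'}\bigl(\psi(A)-\mu\,y(Z'(A))\bigr).$$
Lemma 1(a), applied to $Z(A)\setminus Z'(A)$ and $u_f$, gives $g(A)-y(Z'(A))\le\ell_f$. So the term of $A$ in the last sum is at most $\kappa_f$. $\square$

We now combine these local inequalities into a global one, by the method of Wang, Yu, and Yu [12, Section 5].

**Lemma 6.** *There are numbers $s_A\in[0,\psi(A)]$, for $A\in X$, with the following property. Let $Y^+$ be the set of cores of $Y$ that have a conflict. For each conflict $f=(A,O)$ and each $O\in Y^+$, put*
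$$\sigma_f=\min\{s_A,\kappa_f\},\qquad r(O)=\sum_{f\ni O}\sigma_f-\max_{f\ni O}\sigma_f.$$
*Then*
$$\sum_{O\in Y^+}\psi(O)\le\sum_{A\in X}(\psi(A)-s_A)+\sum_{O\in Y^+}\min\{\psi(O),r(O)\}+\frac{(\mu+1)D}{q}.$$

*Proof.* For $f=(A,O)$, set $x_f^0=0$ and define
$$z_f^i=\min\Bigl\{\kappa_f,\ \psi(A)-\sum_{f'\ni A,\,f'\ne f}x_{f'}^i\Bigr\},\qquad
x_f^{i+1}=\Bigl(\psi(O)-\rho-\sum_{f'\ni O,\,f'\ne f}z_{f'}^i\Bigr)^+.$$
By induction, $x_f^i$ is nondecreasing in $i$. We claim that
$$\sum_{f\ni A_0}x_f^i-\psi(A_0)\le0\qquad\text{for all }A_0\in X\text{ and }i\le q.\tag{2}$$

Expand the left side into a tree. The root is a copy of $A_0$, with weight $-\psi(A_0)$ and pending terms $x_f^i$ for $f\ni A_0$. A positive pending term $x_f^j$, with $f=(A,O)$, gives its node a child that is a copy of $O$ of weight $\psi(O)-\rho$. For each other conflict $f'=(A',O)$, we do one of the following.

- If $z_{f'}^{j-1}=\kappa_{f'}$, we give this copy of $O$ a *stub* for $f'$, of weight $-\kappa_{f'}$.
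- Otherwise we give it a child that is a copy of $A'$. The child has weight $-\psi(A')$ and pending terms $x_{f''}^{j-1}$ for $f''\ni A'$, $f''\ne f'$.

The total weight equals the left side of (2). The tree has depth at most $2q$, so it contains at most $\Delta^{2q+1}$ copies of cores.

Let $\nu(K)$ be the number of copies of $K$, and fix a conflict $f=(A,O)$. Each copy of $O$ has a stub for $f$ or is adjacent to a copy of $A$. No copy of $A$ is adjacent to two copies of $O$. So there are at least $(\nu(O)-\nu(A))^+$ stubs for $f$. With $I_j=\{O:\nu(O)\ge j\}$ and $R_j=\{A:\nu(A)\ge j\}$, the total weight is therefore at most
$$\sum_{j\ge1}\Bigl(\sum_{O\in I_j}(\psi(O)-\rho)-\sum_{A\in R_j}\psi(A)-\sum_{f=(A,O):\ O\in I_j,\ A\notin R_j}\kappa_f\Bigr).$$
A summand with $I_j\ne\emptyset$ is nonpositive by Lemma 5. A summand with $I_j=\emptyset$ is nonpositive because $\psi(A)>0$. This proves (2).

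By (2), $\sum_fx_f^q\le\Phi(X)\le\mu D$. Hence some $i<q$ satisfies $\sum_f(x_f^{i+1}-x_f^i)\le\mu D/q$. For this $i$, put $s_A=\psi(A)-\sum_{f\ni A}x_f^i$, which lies in $[0,\psi(A)]$. Then
$$z_f^i=\min\{\kappa_f,s_A+x_f^i\}\le\sigma_f+x_f^{i+1}.$$
For $O\in Y^+$, apply the definition of $x_f^{i+1}$ to a conflict $f\ni O$ with the largest $\sigma_f$. This gives
$$(\psi(O)-r(O))^+\le\rho+\sum_{f\ni O}x_f^{i+1}.$$
The left side equals $\psi(O)-\min\{\psi(O),r(O)\}$. Summing over $O\in Y^+$ and using $n\rho=D/q$ proves the lemma. $\square$

This is already enough to analyze the second search.

**Lemma 7.** *In the second search, every set $Y$ of at most $n$ cores satisfies*
$$\Phi(Y)\le L\bigl(y(U(X_2)\setminus U(X_1))-c(X_2)\bigr)+\frac{(L+3)D}{q}.$$

*Proof.* Here $\mu=L$. Fix $A\in X_2$. Adding $A$ to $X_1$ would raise the objective of the first search by at least $Mg(A)-c(A)$, so this quantity is at most $\rho$. For $f\ni A$ it follows that
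$$\sigma_f\le\bigl(L\min\{g(A),\ell_f\}-c(A)\bigr)^+\le\ell_f+\rho.$$
For one highest conflict of $A$ we use $\sigma_f\le s_A$ instead. The other heights sum to at most $c(A)$, by Lemmas 4(b) and 1(b). Therefore
$$\sum_{O\in Y^+}r(O)\le\sum_f\sigma_f\le\sum_{A\in X_2}(s_A+c(A))+n\rho.$$
Each $O\in Y\setminus Y^+$ has $\psi(O)\le\rho$ by Lemma 5. Lemma 6 now yields
$$\Phi(Y)\le\sum_{A\in X_2}(\psi(A)+c(A))+\frac{(L+3)D}{q}.$$
Since $\psi(A)+c(A)=Lg(A)$, this is the claim. $\square$

### 3.3 Proof of the performance guarantee

From now on, the notation of Section 3.2 refers to the first search, with $X=X_1$, $\mu=M$, and $Y=X^*$ from Lemma 3. The remaining task is to let each core of $X_1$ make a payment through each of its conflicts.

**Lemma 8.** *Suppose that $M=\frac{23}5$, or that $M=5$ and all edge costs equal 1. Then there are numbers $p_f$, one for each conflict, such that*
$$\sum_{f\ni O}p_f\ge g(O)+\min\{\psi(O),r(O)\}\qquad\text{for all }O\in Y^+,\tag{3}$$
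$$\sum_{f\ni A}p_f\le a(A)+s_A\qquad\text{for all }A\in X_1.\tag{4}$$

We first derive the guarantee from this lemma.

**Theorem 1.** *Let $h$ be a downwards monotone 0-1 function given by an oracle. Fix $\varepsilon>0$ and let $q=\lceil21/\varepsilon\rceil$. With $M=\frac{23}5$, Algorithm 1 is a $(\frac{33}{28}+\varepsilon)$-approximation algorithm for nonnegative edge costs. With $M=5$, it is a $(\frac76+\varepsilon)$-approximation algorithm for unit edge costs.*

*Proof.* Put
$$\gamma_1=y(U(X_1))-c(X_1),\qquad\gamma_2=y(U(X_2)\setminus U(X_1))-c(X_2).$$
We have $\psi(O)+g(O)=Lg(O)-c(O)$ and $\psi(A)+a(A)=Lg(A)$. So Lemmas 6 and 8 give
$$\sum_{O\in Y^+}(Lg(O)-c(O))\le\sum_{A\in X_1}(\psi(A)-s_A)+\sum_fp_f+\frac{LD}q\le L\gamma_1+\frac{LD}q.$$
A core of $X^*\setminus Y^+$ owns no shared cluster, so all the clusters it owns lie outside $U(X_1)$. Applying Lemma 7 to the set $X^*\setminus Y^+$ therefore gives
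$$\sum_{O\in X^*\setminus Y^+}(Lg(O)-c(O))\le L\gamma_2+\frac{(L+3)D}q.$$
Adding the two inequalities and dividing by $L\ge3$, we obtain
$$\gamma_1+\gamma_2\ge y(U(X^*))-\Bigl(1+\frac1L\Bigr)c(X^*)-\frac{3D}q.$$
By Lemma 2, the output is feasible and costs at most $D-\gamma_1-\gamma_2$. By Lemma 3,
$$D-\gamma_1-\gamma_2\le\Bigl(1+\frac1L+\frac6q\Bigr)\mathrm{val}(X^*)\le\Bigl(1+\frac1L+\frac{21}q\Bigr)\mathrm{OPT}.$$
The two values of $L$ are $\frac{28}5$ and $6$. $\square$

It remains to prove Lemma 8. The payment will be the largest of three linear expressions, designed for cores $O$ with one, two, and three conflicts respectively. Unit costs show the idea in its simplest form.

**Lemma 9.** *If $M=5$ and all edge costs equal 1, then (3) and (4) hold for $p_f=Q(\sigma_f)$, where*
$$Q(\sigma)=\max\Bigl\{1,\ \frac{1+\sigma}2,\ \frac{5+2\sigma}6\Bigr\}.$$

*Proof.* Every cluster has the interval $[0,1)$. So all heights are 1, and all gains are at most 1 by Lemma 1(a). A core $K$ with $d$ conflicts has $c(K)\ge d-1$ by Lemmas 4 and 1(b). Hence $\psi(K)\le6-d$.

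Consider (3) for a core $O$ with $d$ conflicts. For $d=1$ and $d=2$, the first and second expressions respectively give a total of at least $1+r(O)$. For $d=3$, we have $\sum_{f\ni O}\sigma_f\ge\frac32r(O)$, so the third expression gives at least
$$1+\tfrac12(3+r(O))\ge1+\min\{\psi(O),r(O)\}.$$
For $d\ge4$, the total is at least $4>1+\psi(O)$.

Consider (4) for a core $A$ with $d$ conflicts. Since $a(A)\ge d$, it suffices to show $dQ(s)\le d+s$ for $0\le s\le6-d$. By convexity we need only check the endpoints. At $s=0$ equality holds. At $s=6-d$ we use $d\le6$, together with $d(7-d)\le12$ and $d(17-2d)\le36$, which hold for all integers $d$. $\square$

For general costs, a conflict of $O$ may have height much smaller than $g(O)$. It must then pay as if it were higher, and Lemma 4(b) is what makes this affordable. Let $M=\frac{23}5$ and $L=\frac{28}5$. For $t,\sigma\ge0$ define
$$P(t,\sigma)=\max\Bigl\{t,\ \frac{t+\sigma}2,\ \frac{10t+5\sigma}{13}\Bigr\}.$$
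For a conflict $f=(A,O)$, set
$$t_f=\max\bigl\{\ell_f,\ \min\{g(O),\tfrac45\sigma_f\}\bigr\},\qquad p_f=P(t_f,\sigma_f).\tag{5}$$

**Observation 2.** *The function $P$ is convex, positively homogeneous, and nondecreasing in both arguments. The difference $P(t,\sigma)-t$ is nonincreasing in $t$, and $P(\frac45\sigma,\sigma)=\sigma$. Finally,*
$$(L-\sigma)P(1,\sigma)\le L\qquad\text{for }0\le\sigma\le L.\tag{6}$$

Only (6) needs a calculation. For the three expressions in $P$, its left side is at most $L$, $(L+1)^2/8=5.445$, and $5(L+2)^2/52<5.56$ respectively.

**Lemma 10.** *The payments (5) satisfy (3).*

*Proof.* If $g(O)\le0$, the right side of (3) is nonpositive. Otherwise, scale all quantities so that $g(O)=1$. Lemma 1(c) gives $c(O)\ge1$, and so $\psi(O)\le\frac{18}5$.

By Lemma 4(c), some conflict $f_0\ni O$ has height at least 1. Let $\mathcal F$ consist of $f_0$ and all conflicts $f\ni O$ with $\sigma_f>\frac54$. Every $f\in\mathcal F$ has $t_f\ge1$. Every other conflict of $O$ has $t_f\ge\frac45\sigma_f$, and hence $p_f\ge\sigma_f$.

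Let $\sigma_1\ge\dots\ge\sigma_d$ be the values $\sigma_f$ for $f\in\mathcal F$, and put $r'=\sigma_2+\dots+\sigma_d$. The quantity $r(O)$ is at most $r'$ plus the sum of $\sigma_f$ over the other conflicts of $O$. It therefore suffices to prove that
$$\Pi:=\sum_{i=1}^dP(1,\sigma_i)\ge1+\min\{\psi(O),r'\}.$$
For $d=1$ we have $\Pi\ge1$. For $d=2$, and for $d=3$ with $\sigma_3=0$, the second expression in $P$ gives $\Pi\ge1+r'$. For $d\ge4$ we have $\Pi\ge1+3\cdot\frac54>1+\psi(O)$.

Suppose finally that $d=3$ and $\sigma_3>0$. Each $f=(A,O)\in\mathcal F$ has a positive cap, and $c(A)\ge1$ by Lemma 4(b). Thus $\sigma_3\le M\ell_f-1$, which implies $\ell_f\ge(1+\sigma_3)/5$. Lemmas 4(c) and 1(c) now give $c(O)\ge1+(1+\sigma_3)/5$, that is, $5\psi(O)\le17-\sigma_3$. By the third expression in $P$,
$$13\,\Pi\ge30+10\sigma_2+5\sigma_3\ge13+8(\sigma_2+\sigma_3)+(17-\sigma_3)\ge13+8r'+5\psi(O).$$
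Dividing by 13 finishes the proof. $\square$

**Lemma 11.** *The payments (5) satisfy (4).*

*Proof.* We may assume that $A$ has a conflict, so that $c(A)>0$. Write $c=c(A)$ and $s=s_A$, and scale all quantities so that $c+s=M$. Then $c+1=L-s$. Since $s\le Mg(A)-c$, we have $g(A)\ge1$, and hence $a(A)+s\ge L$. Together with Lemma 4(a), this shows that either of the following inequalities implies (4):
$$\sum_{f\ni A}(p_f-\ell_f)\le s,\tag{7}$$
$$\sum_{f\ni A}p_f\le L.\tag{8}$$

Put $\pi=P(1,s)\ge1$. By (6),
$$\pi(c+1)\le L\qquad\text{and}\qquad(\pi-1)(c+1)\le s.\tag{9}$$
If $\ell_f\le1$, then $M\ell_f-c\le s\ell_f$. So every conflict of $A$ satisfies
$$\sigma_f\le s\min\{1,\ell_f\}\qquad\text{and}\qquad p_f\le\pi t_f.\tag{10}$$
Call $f$ *raised* if $t_f>\ell_f$. A raised conflict has $\ell_f<t_f\le\frac45\sigma_f$. By (10), this forces $s>\frac54$ and $t_f\le\frac45s$.

Number the conflicts of $A$ so that $t_1\ge t_2\ge\cdots$, with $t_2=p_2=0$ if there is only one. Put $\bar t=\sum_{i\ge3}t_i$. By (5) and Lemmas 4(b) and 1(b),
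$$t_1+\bar t\le c.\tag{11}$$

*Case 1: $s\le\frac54$.* No conflict is raised. By (10) and Observation 2, each conflict has $p_f-\ell_f\le(\pi-1)\min\{1,t_f\}$. These minima sum to at most $c+1$ by (11). So (7) follows from (9).

*Case 2: $s>\frac54$ and $t_2>\frac45s$.* The first two conflicts are not raised, and each has
$$p_f-\ell_f\le P(\tfrac45s,s)-\tfrac45s=\tfrac15s.$$
Any other conflict that is not raised has $p_f-\ell_f\le(\pi-1)t_f$. For a raised conflict, put $z=\sigma_f/t_f\in[\frac54,s]$. By (10) we have $\ell_f\ge zt_f/s$. Convexity in $z$ then gives
$$p_f-\ell_f\le t_f\Bigl(P(1,z)-\frac zs\Bigr)\le t_f\max\Bigl\{\frac54\Bigl(1-\frac1s\Bigr),\ \pi-1\Bigr\}.$$
To obtain (7), it suffices to show that $\bar t$ times this maximum is at most $\frac35s$.

By (11), $\bar t\le(23-9s)/5$. For the first term of the maximum, the inequality
$$\frac{(23-9s)(s-1)}{4s}\le\frac35s$$
is equivalent to $57s^2-160s+115\ge0$, which holds because the discriminant is $-620$. For the second term, $s>\frac54$ implies $(23-9s)/5\le\frac35(L-s)=\frac35(c+1)$, and we apply (9).

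*Case 3: $s>\frac54$ and $t_2\le\frac45s$.* We prove (8). If $t_1\le1$, then (9), (10), and (11) give $\sum_{f\ni A}p_f\le\pi(c+1)\le L$.

Otherwise put $w=\min\{t_1,\frac45s\}\in[1,\frac45s]$. Then $p_1\le P(w,s)+(t_1-w)$ and $p_2\le P(w,s)$. Using (10), (11), and $\pi\ge1$, we get
$$\sum_{f\ni A}p_f\le2P(w,s)+\pi(c-w).$$
The right side is convex in $w$, so we check the two ends of the interval. At $w=1$ it equals $\pi(c+1)\le L$. At $w=\frac45s$ it equals $2s+\pi(23-9s)/5$. Since $s>\frac54$, the number $\pi$ is either $(1+s)/2$ or $(10+5s)/13$. The corresponding values satisfy
$$\frac{23+34s-9s^2}{10}\le\frac{248}{45}<\frac{28}5\qquad\text{and}\qquad\frac{46+31s-9s^2}{13}\le\frac{2617}{468}<\frac{28}5.$$
This proves (8). $\square$

*Proof of Lemma 8.* Lemma 9 covers $M=5$ with unit costs. Lemmas 10 and 11 cover $M=\frac{23}5$. $\square$

We end with a lower bound for the algorithm. It uses a graph of large girth, in the manner of the set packing examples of [9].

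**Proposition 3.** *For every $q$ and either value of $M$, there is a unit-cost instance on which some permitted sequence of moves makes Algorithm 1 return a solution of cost at least $\frac76\mathrm{OPT}$.*

*Proof.* Cubic graphs of arbitrarily large girth exist [7]. Take one, $\Gamma$, of girth more than $N$, with $2m$ vertices and $3m$ edges. Let $V$ consist of the $3m$ edges of $\Gamma$ and its $6m$ vertex-edge incidences. A *vertex triple* consists of the three incidences at a vertex. An *edge triple* consists of an edge and its two incidences. Let $G$ be the complete graph on $V$ with unit costs, and let a set be inactive exactly when it contains a triple of either kind. The edge triples partition $V$, so $\mathrm{OPT}\le6m$.

A two-edge path on a triple, with $\tau=0$, is a core of price 2. The first search may add the $2m$ vertex triples one at a time, since each increases $\Phi$ by $M-2>\rho$. We claim that it then stops.

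Consider any set of cores reachable by one exchange. Without decreasing $\Phi$, we can simplify it in three steps:

1. Delete each core with $\tau=1$, since its price exceeds $|W_K|$.
2. Replace each remaining core by a triple it contains, since its price is at least $|W_K|-1$.
3. Delete overlapping triples one at a time, until the remaining ones are disjoint.

Suppose that $j\le N$ edge triples remain. Their edges form a forest in $\Gamma$, so they exclude at least $j$ vertex triples. At most $2m$ triples remain in all, and hence the exchange does not increase $\Phi$. Deleting a vertex triple decreases $\Phi$, so the claim holds.

In the second search, every core hits fewer clusters of $\Omega$ than its price, so $X_2=\emptyset$. Step 4 never merges two inactive components, and any set consisting only of edges of $\Gamma$ is active. The output is therefore a forest with $2m$ components on $9m$ vertices, and it costs $7m$. $\square$

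## 4 Conclusion

The most immediate question is whether $\frac76+\varepsilon$ can be achieved for arbitrary nonnegative costs. Our general analysis is weaker than the unit-cost one for two reasons. It must pay for raised conflicts, and inequality (6) makes no use of the fact that the number of conflicts is an integer.

By Proposition 3, going below $\frac76$ requires a change to the algorithm. Exchanges of logarithmic size, which help in unweighted set packing, are a natural candidate. It would also be useful to know how much of the improvement over $\frac32$ can be obtained with a running time close to that of the greedy algorithms in [4, 6].
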